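# Cellular Games at High Mortality

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cellular game, each cell on a line survives with probability proportional to its score against its neighbors. Each dead cell then copies the nearest survivor on its left or on its right. This paper asks which of two strategies wins when the constant of proportionality is small, so that survivors are rare.

Two numbers are attached to each strategy: its score among its own kind, and its mean score among neighbors colored by a fair coin. Call these $b,\bar b$ for black and $w,\bar w$ for white. Suppose that all scores are positive, that $\bar b\le 2b$, and that $\bar w\le 2w$. It is shown that if
$$\sqrt{b\bar b}>\sqrt{w\bar w}+2\bar w,$$
then black takes over the line once survival is rare enough, whatever the radius of the game. Thus the strategy with the larger *product* wins, up to a factor which is at most 15 and which tends to 1 as $\bar b/b$ and $\bar w/w$ tend to 0.

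The exact threshold is also found in the limit where only one of these two ratios tends to 0. The many-player Stag Hunt is an example.

# Chapter 1. Introduction

A *cellular game*, in the sense of Levine [9], is a population on a line in which scores decide who survives, and the survivors refill the line. This paper deals with her games of two strategies and depth zero, which can be written as follows.

**Definition 1.1.** A **score table** of radius $r\ge1$ is a positive function $G$ on the black and white words of length $2r+1$. For $0<\theta<1/\max G$, the **game** $\theta G$ has one cell for each integer. In each generation:

1. Each cell lives, independently, with probability $\theta$ times the score of the word centered at it.
2. A living cell keeps its color.
3. Each dead cell, independently, takes the color of the nearest living cell on its left or on its right, with probability $1/2$ each.

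These are the *simple cellular games* of [9]. No left/right symmetry of the table is assumed.

Levine tests three guesses about which strategy should be stable: the one that does best against itself, the one that beats its rival, and one that forms a Nash equilibrium. Against each guess she gives a game in which a small domain of the other strategy is expected to grow in the next generation. She concludes that no single factor settles the contest.

The constant $\theta$ is not varied in these examples. Yet it controls the feature that separates cellular games from cellular automata, for a survivor passes on its color over a distance of order $1/\theta$. We therefore ask: **when $\theta$ is small, is there after all one number, attached to each strategy, that tells which strategy wins?**

Small $\theta$ does not mean weak selection. The ratios between life probabilities do not depend on $\theta$, and they may be enormous.

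**Definition 1.2.** The **viability** $b$ of black is the score of the all-black word. Its **mixed score** $\bar b$ is the average score of the $4^r$ words with a black center. The numbers $w$ and $\bar w$ are defined in the same way for white. The table is **cohesive** if $\bar b\le2b$ and $\bar w\le2w$.

For example, a table is cohesive if each strategy scores best among its own kind.

**Definition 1.3.** Let $\mathcal B$ be the event that each cell is black from some generation on. Black **takes over** in a game if all of the following hold.

1. The probability of $\mathcal B$ has a positive lower bound over all initial conditions containing a black cell.
2. If there are initially infinitely many black cells, $\mathcal B$ has probability 1.
3. If there are initially finitely many white cells, white disappears with probability 1.

Black takes over **at high mortality** if it takes over in $\theta G$ for all sufficiently small $\theta$.

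The number we are looking for turns out to be, very nearly, viability times mixed score. The Product Theorem, 3.3, says that for a cohesive table black takes over at high mortality whenever
$$\sqrt{b\bar b}>\sqrt{w\bar w}+2\bar w. \tag{1.1}$$
The last term is negligible when $\bar w/w$ is small. It cannot be dropped in general, as is shown by Theorem 3.5. That theorem gives the exact threshold for cohesive tables in the limit where one strategy has a vanishing ratio of mixed score to viability.

Here is an informal reason for the product. Between a black survivor and a white one, the dead cells are recolored by coin tosses. Suppose both mixed scores are small, so that this random stretch usually has no survivors. Then in each generation it swallows about $1/(\theta b)$ black cells and $1/(\theta w)$ white ones. When a survivor does appear in it, part of the stretch is handed back to that survivor's color. The odds that this color is black are $\bar b:\bar w$. Black's net gain per generation should therefore be
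$$\frac1\theta\left[\frac{\bar b}{\bar b+\bar w}\Big(\frac1b+\frac1w\Big)-\frac1b\right]
=\frac{b\bar b-w\bar w}{\theta\,bw\,(\bar b+\bar w)}.$$

Chapter 2 reviews earlier work and reduces the problem to a model on the real line. Chapter 3 proves the two theorems and gives examples. We do not obtain a numerical value for how small $\theta$ must be, and the conjectures of [9] are not addressed.

# Chapter 2. High Mortality Models

## 2.1 Game Theory and Takeover

The two factors in our product are familiar separately. Comparing viabilities corresponds to *payoff dominance*. In a symmetric two-player coordination game, comparing scores against a fair coin is *risk dominance* [7]. Best-response learning with rare mistakes selects the risk-dominant strategy of such a game, both in a well-mixed population [8] and on a ring [4]. For Stag Hunts with more players, the standard selection criteria disagree with each other [2].

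Under weak selection, the favored strategy in a structured population is given by an inequality that is linear in the payoffs [13, 11]. Takeover theorems for weak selection on lattices of dimension three or more are proved in [3].

Under strong selection, exact results are known on the ring when offspring go to adjacent sites, for then the descendants of one mutant form a single interval [14, 1]. The closest results on the infinite line are those of Evilsizor and Lanchier [5] and of Foxall and Lanchier [6]. They give sharp conditions for certain nearest-neighbor games, and sufficient conditions at longer range.

The present setting differs in that selection is strong, the table is any function of $2r+1$ cells, and domains continually break up. The invasion theorems of [9] concern a single generation of three particular games. I know of no earlier appearance of the rule (1.1).

The tools used below are standard: monotone coupling [10], and drift functions and Poisson's equation for Markov chains [12]. The last step of Theorem 2.5 uses a zero-one law, as does Levine's proof of her Double Glider Theorem.

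## 2.2 The Poisson Model

When $\theta$ is small, the stretch between two consecutive survivors is long. It is refilled with black cells, with white cells, or with independent fair coin tosses. We call a stretch of the third kind *gray*.

**Definition 2.1.** A **pattern** is a locally finite division of the real line into black, gray and white intervals. The **Poisson model** with positive rates $(b,\mu,\lambda,w)$ changes a pattern as follows. Black points and white points are placed by independent Poisson processes, with these rates:

| | on black | on gray | on white |
|---|---|---|---|
| black points | $b$ | $\mu$ | $0$ |
| white points | $0$ | $\lambda$ | $w$ |

The interval between two consecutive points then becomes black if both are black, white if both are white, and gray otherwise.

The Poisson model **of a table** has $\mu=\bar b/2$ and $\lambda=\bar w/2$. A model is **cohesive** if $\mu\le b$ and $\lambda\le w$.

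Patterns are compared pointwise, in the order white $<$ gray $<$ black. One model is **at least as favorable** to black as another if its rates $b,\mu$ are no smaller and its rates $\lambda,w$ are no larger.

**Lemma 2.2.** *Let $\xi$ evolve under a cohesive model, and let $\xi'$ evolve under a model at least as favorable to black. If $\xi\le\xi'$ initially, the two can be coupled so that $\xi\le\xi'$ in every generation.*

*Proof.* At every location, the rate of black points is at least as large for $\xi'$ as for $\xi$, and the rate of white points is no larger. So we may arrange that every black point of $\xi$ is a black point of $\xi'$, and every white point of $\xi'$ is a white point of $\xi$.

Suppose the first $\xi$-point to the right of some location is black. It is also a $\xi'$-point, and no white $\xi'$-point comes before it. Hence the first $\xi'$-point to the right is black too. The same holds on the left, so the new patterns are ordered. ∎

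**Definition 2.3.** For $y\le z$, the **front** $(y,z)$ is the pattern that is black to the left of $y$, gray between $y$ and $z$, and white to the right of $z$. Start a model from the front $(0,0)$, and let $\ell_t$ be the right end of the black half-line after $t$ generations. Black **advances** if $\mathbf E\,\ell_t\to\infty$. The definition for white is obtained by exchanging the colors.

## 2.3 Reduction to the Poisson Model

Throughout this section we fix $b,\bar b,w,\bar w$ and two numbers $0<p\le p'$. We consider tables with these viabilities and mixed scores, and with all scores in $[p,p']$.

The game is built from independent uniform variables $U_{i,t}$. Cell $i$ lives in generation $t$ if $U_{i,t}$ is less than its life probability. Call the cell **sure** in that generation if $U_{i,t}<\theta p$. A sure cell lives whatever its neighbors are.

**Lemma 2.4.** *Take a sequence of games $\theta_nG_n$, of radii $r_n$, with $\theta_nr_n\to0$ and with arbitrary initial conditions. Let $\Pi^n_t$ be the set of cells living in generation $t$, marked with their colors, with cell $i$ placed at $\theta_ni$.*

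*For each $T$, a subsequence of $(\Pi^n_1,\dots,\Pi^n_T)$ converges in law, in the vague topology, to a limit $(\Pi_1,\dots,\Pi_T)$. Each $\Pi_t$ has distinct points and contains a Poisson process of rate $p$. After $\Pi_1$, the sequence evolves as the Poisson model of the tables.*

*Proof.* The living cells include the sure cells, and are included among the cells with $U_{i,t}<\theta_np'$. Both of these sets converge to Poisson processes. This gives tightness and the stated properties of each $\Pi_t$.

For each $n$ the sequence $\Pi^n_t$ is a Markov chain, so it remains to find the limit of the transition laws. Condition on $\Pi^n_{t-1}=\pi_n$. Assume that $\pi_n\to\pi$, where $\pi$ has distinct points and is unbounded in both directions.

Given the new colors, the cells live independently, with probabilities tending uniformly to 0. The mean number of living black cells placed in a bounded interval is
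$$\theta_n\sum_i \mathbf 1\{i\text{ is black}\}\,G_n(\text{word at }i),$$
the sum being over the cells placed in that interval.

Cells within distance $r_n$ of a survivor in $\pi_n$ contribute $O(\theta_nr_n)$. The other terms equal $b$ in a black gap and $0$ in a white gap. In a gray gap they are bounded and $2r_n$-dependent, with mean $\bar b/2$, so their contribution has variance $O(\theta_nr_n)$.

The displayed quantity therefore converges in probability to the integral of the black rate of Definition 2.1. The same holds for white. By the Poisson limit theorem for independent rare events, $\Pi^n_t$ converges to the points generated by the pattern of $\pi$. Since this holds for every such sequence $\pi_n$, the limit chain is the Poisson model. ∎

**Theorem 2.5.** *Suppose the Poisson model of $G$ is at least as favorable to black as some cohesive model in which black advances. Then black takes over in $\theta G$ whenever $\theta r<\theta_0$. Here $\theta_0>0$ depends only on $b,\bar b,w,\bar w,p,p'$.*

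*Proof.* Let $\ell_t$ refer to the cohesive model. Choose $T$, and then $h>0$, so that
$$\mathbf E\min(\ell_{T-1},h)\ge 2+1/p .$$
We follow the two ends of a long black domain through periods of $T$ generations.

*Step 1: a bound on retreat.* Suppose cells $j$ through $k$ are black. Put a marker at $k$. In each generation, move it to the nearest sure cell at or to the left of its position. Let $S$ be the total distance it moves in $T$ generations. Define $S'$ in the same way, with a marker moving right from $j$.

Both $\theta S$ and $\theta S'$ are stochastically smaller than a sum of $T$ independent exponential variables of rate $p$. If $j+S'\le k-S$, then by induction all cells between the two markers are black in each of the $T$ generations.

Let $X$ be the largest integer in $[-S,h/\theta]$ such that all cells in $(k-S,k+X]$ are black after $T$ generations. Define $X'$ in the same way at the left end. If $j+S'\le k-S$, then cells $j-X'$ through $k+X$ are black at the end of the period.

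*Step 2: the ends move outward on average.* We claim there are $\theta_0$ and $L_0$ such that
$$\mathbf E\,\theta X\ge1\quad\text{whenever }\theta r<\theta_0\text{ and }\theta(k-j)\ge L_0, \tag{2.1}$$
whatever the colors of the other cells.

If not, there are counterexamples with $k=0$, $\theta_nr_n\to0$ and $\theta_nj_n\to-\infty$. Pass to a subsequence on which the variables of Lemma 2.4 converge jointly with $\theta_nS_n$. By Skorokhod's theorem we may take the convergence to be almost sure.

All points of $\Pi_1$ to the left of 0 are black. The nearest of them is at some position $-J$, with $\mathbf EJ\le1/p$. So the pattern of $\Pi_1$ is at least the front $(-J,-J)$. By Lemma 2.2, the pattern of $\Pi_T$ is black up to a position $\ell$ satisfying
$$\mathbf E\min(\ell,h)\ge\mathbf E\min(\ell_{T-1},h)-1/p\ge2 .$$

On bounded intervals, the living cells and their colors converge to the points of $\Pi_T$. Every cell between consecutive black survivors becomes black. Therefore $\liminf\theta_nX_n\ge\min(\ell,h)$.

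The lower bounds $-\theta_nS_n$ are uniformly integrable, so Fatou's lemma gives $\liminf\mathbf E\,\theta_nX_n\ge2$. This contradiction proves (2.1). Reflecting a table does not change its four numbers, so (2.1) also holds for $X'$.

Since $-\theta S\le\theta X\le h$, the variables $\theta X$ have a uniformly bounded exponential moment. By Taylor's formula there is then a $\gamma>0$ such that, under the conditions of (2.1),
$$\mathbf E\,e^{-\gamma(\theta X-1/2)}\le1, \tag{2.2}$$
and likewise for $X'$.

*Step 3: a long domain grows forever.* Let cells $j_0$ through $k_0$ be black, with $\theta(k_0-j_0)\ge3L$ and $L\ge L_0$. In successive periods put $j_{n+1}=j_n-X'$ and $k_{n+1}=k_n+X$. Stop at the first time that one of the following failures occurs:

- $\theta(k_n-k_0)<n/2-L$;
- $\theta(j_0-j_n)<n/2-L$;
- $S+S'>k_n-j_n$.

Until then, cells $j_n$ through $k_n$ are black and $\theta(k_n-j_n)\ge L+n$.

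By (2.2) and the maximal inequality for nonnegative supermartingales, each of the first two failures has probability at most $e^{-\gamma L}$. By Step 1, the third has probability at most $\sum_{n\ge0}2^{T+1}e^{-p(L+n)/4}$. Choose $L$ so that the total is below $1/2$.

By the Borel–Cantelli lemma, the values of $S$ and $S'$ in period $n$ are almost surely $o(n)$. So when there is no failure, $\mathcal B$ occurs.

*Step 4: conclusion.* Given one black cell, it may live while the next $n=\lceil3L/\theta\rceil$ cells die and copy it. This has probability at least $\theta p\,((1-\theta p')/2)^n$, which is positive if $\theta_0<1/p'$. With Step 3, this proves part 1 of Definition 1.3.

If there are infinitely many black cells, black almost surely never disappears. The conditional probability of $\mathcal B$, given the past, then stays bounded away from 0. By Lévy's zero-one law, $\mathcal B$ has probability 1. This is part 2.

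Finally, suppose there are finitely many white cells. Apply the construction to the black half-line on the left, taking $j=-\infty$. Now (2.2) holds in every period. Hence $e^{-\gamma(\theta k_n-n/2)}$ is a nonnegative supermartingale, so it is almost surely bounded, and $k_n\to\infty$. In the same way the black half-line on the right extends arbitrarily far to the left. The two half-lines eventually overlap, which proves part 3. ∎

# Chapter 3. Two Competing Strategies

## 3.1 Introduction and Definitions

It remains to decide when black advances in a cohesive Poisson model. A front does not stay a front, because points of both colors can fall in its gray interval. However, its successor can be trapped between two fronts.

**Definition 3.1.** Generate the points of a front $(y,z)$.

- In the **lower move**, $z'$ is the leftmost white point, and $y'$ is the point just before it.
- In the **upper move**, $y'$ is the rightmost black point, and $z'$ is the point just after it.

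In either case the new front is $(y',z')$.

The true successor is at least the front given by the lower move, and at most the front given by the upper move. By Lemma 2.2 and induction, a chain $(y_t,z_t)$ of lower moves from $(0,0)$ can be coupled to stay below the model. A chain of upper moves can be coupled to stay above it.

Thus black advances if $\mathbf Ey_t\to\infty$ for the lower chain. By reflection, white advances if $\mathbf Ez_t\to-\infty$ for the upper chain.

We write $D=z-y$ for the **width** of a front. Changing the unit of length multiplies all four rates by the same constant, and does not affect who advances.

## 3.2 The Product Theorem

In this section the unit of length is chosen so that $\lambda=1$. Put
$$\alpha=\frac1b,\qquad \omega=\frac1w,\qquad \rho=\frac\mu b,\qquad R=\sqrt{\frac{b\mu}{w\lambda}}=\sqrt{\frac{\omega\mu}{\alpha}} .$$
For a cohesive model, $\rho\le1$ and $\omega\le1$. Put also
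$$\sigma=\sqrt{1+\omega+\omega\mu},\qquad \tau=\sqrt{2\omega}.$$

Neither end of a front need move to the right, on average, at every width. The next lemma finds a combination of position and width that does.

**Lemma 3.2.** *If a cohesive model has $R>\sigma+\tau$, then black advances.*

*Proof.* Let $N=(1+\alpha)(1+\omega)$, and define the positive constants
$$A=\frac{2\omega}N,\qquad B=\frac{\sigma\tau}{1+\omega},\qquad c=1+B+\frac{\omega\mu}{1+\omega},\qquad K=\frac{\mu+c}{\mu(1+\alpha)} .$$
Since $c=\sigma(\sigma+\tau)/(1+\omega)$, we have
$$c\,(1+\omega+2\omega/B)=(\sigma+\tau)^2. \tag{3.1}$$
We show that, under the lower move, the expected increase of
$$\Phi(y,z)=Ky-e^{-(z-y)}$$
has a positive lower bound.

Take the front $(0,D)$, and let $m=\min(z',D)$. Then $\mathbf P(m>s)=e^{-s}$ for $0\le s<D$. The overshoot $z'-m$ is 0 unless $m=D$, in which case it is exponential with mean $\omega$.

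Looking left from $m$, black points occur at rate $\mu$ for a distance $m$, and at rate $b$ after that. They are independent of the white points. Write $u(s)=1-e^{-(\mu+1)s}$. Then
$$\mathbf E[y'\mid m=s]=s-\frac{1-e^{-\mu s}}{\mu}-\alpha e^{-\mu s},$$
$$L(s):=\mathbf E[e^{-(m-y')}\mid m=s]=\frac{\mu}{\mu+1}\,u(s)+\frac{1-u(s)}{1+\alpha}.$$
Averaging over $m$ gives
$$f(D):=\mathbf Ey'=-\alpha+\int_0^De^{-s}\big(1-(1-\rho)e^{-\mu s}\big)\,ds,$$
$$q(D):=\mathbf Ee^{-(z'-y')}=\int_0^De^{-s}L(s)\,ds+\frac{e^{-D}L(D)}{1+\omega}.$$
The expected increase of $\Phi$ is $H(D)=Kf(D)+e^{-D}-q(D)$.

At width zero, using $\alpha/\mu=\omega/R^2$, we get
$$H(0)=-K\alpha+1-\frac1N=\frac A2-\frac{c\,\omega}{R^2(1+\alpha)}. \tag{3.2}$$

Next we bound $H'$ from below. Write $u$ for $u(D)$. Since $L'(D)=-(1-u)(1-\rho)/(1+\alpha)$, we have
$$e^Dq'(D)=\frac{\omega L(D)+L'(D)}{1+\omega}=(1-u)\,\frac{\omega+\rho-1}{N}+u\,\frac{\omega\mu}{(1+\omega)(\mu+1)} .$$
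By concavity, $1-e^{-\mu D}\ge\mu u/(\mu+1)$. Because $\rho\le1$ and $\rho=\alpha\mu$, it follows that
$$e^Df'(D)=\rho+(1-\rho)(1-e^{-\mu D})\ge(1-u)\,\rho+u\,\frac{\mu(1+\alpha)}{\mu+1}.$$

Substitute these into $e^DH'=Ke^Df'-1-e^Dq'$, writing $1=(1-u)+u$. The coefficient of $u$ is
$$\frac{\mu+c}{\mu+1}-1-\frac{\omega\mu}{(1+\omega)(\mu+1)}=\frac B{\mu+1}.$$
The coefficient of $1-u$ is
$$K\rho-1+\frac{1-\omega-\rho}N=\frac{\rho+(c-1)\alpha}{1+\alpha}-\frac\rho N-A\ \ge\ -A .$$

Now $1-u\le e^{-D}$, and
$$\frac{u}{\mu+1}=(1-u)\,\frac{e^{(\mu+1)D}-1}{\mu+1}\ge(1-u)(e^D-1).$$
Therefore
$$H'(D)\ge-e^{-2D}\big[A-B(e^D-1)\big]^+ .$$
With $s=e^{-D}$, the integral of the right side over all $D\ge0$ is
$$-\int_0^1\big[(A+B)s-B\big]^+ds=-\frac{A^2}{2(A+B)}. \tag{3.3}$$

Finally,
$$\frac A2-\frac{A^2}{2(A+B)}=\frac{\omega}{N+2\omega/B}\ge\frac{\omega}{(1+\alpha)(1+\omega+2\omega/B)} .$$
Combining this with (3.1), (3.2) and (3.3), we find that for every $D$,
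$$H(D)\ge\delta:=\frac{c\,\omega}{1+\alpha}\left(\frac1{(\sigma+\tau)^2}-\frac1{R^2}\right)>0 .$$
Hence $K\,\mathbf Ey_t\ge\mathbf E\,\Phi(y_t,z_t)\ge\delta t-1$, and black advances. ∎

We can now prove the main result.

**Theorem 3.3 (The Product Theorem).** *Let $G$ be a cohesive score table of any radius. If*
$$\sqrt{b\bar b}>\sqrt{w\bar w}+2\bar w,$$
*then black takes over at high mortality.*

*The same conclusion holds for an arbitrary score table, provided the inequality is true after $\bar b$ is replaced by $\min(\bar b,2b)$ and $w$ by $\max(w,\bar w/2)$.*

*Proof.* Let $G$ be cohesive. In its Poisson model, $R^2=b\bar b/(w\bar w)$ and $\tau^2=\bar w/w\le2$. So the hypothesis reads $R>1+2\tau$.

Since $\rho\le1$, we have $\omega\mu=R\sqrt{\omega\rho}\le R\tau/\sqrt2$. Hence
$$(R-\tau)^2-\sigma^2\ \ge\ (R-\tau)^2-1-\frac{\tau^2}2-\frac{R\tau}{\sqrt2}.$$
The right side is strictly increasing in $R$ for $R\ge1+2\tau$. At $R=1+2\tau$ it equals
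$$\big(\sqrt2-\tfrac12\big)\,\tau\,\big(\sqrt2-\tau\big)\ge0 .$$
Thus $R>\sigma+\tau$. By Lemma 3.2 black advances, and by Theorem 2.5 it takes over.

For an arbitrary table, the two replacements give a cohesive model in which black advances. The model of the table is at least as favorable to black, so Theorem 2.5 again applies. ∎

**Corollary 3.4.** *For a cohesive table of any radius:*

1. *If one of the products $b\bar b$, $w\bar w$ is at least 15 times the other, the strategy with the larger product takes over at high mortality.*
2. *If $\bar b/b$ and $\bar w/w$ are both at most $\epsilon^2$, the same is true as soon as the ratio of the products exceeds $(1+2\epsilon)^2$.*

*Proof.* The hypothesis of Theorem 3.3 is $b\bar b/(w\bar w)>(1+2\sqrt{\bar w/w})^2$, and $(1+2\sqrt2)^2<15$. The theorem also holds with the colors exchanged. ∎

## 3.3 The Exact Threshold

Now suppose that only white does badly in a random mixture. The gray interval is then trimmed by black points in the ordinary course of play, and white points fall in it only rarely. The threshold can be computed exactly in this limit.

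For $0<\mu\le1$, let
$$F(s)=\exp\Big(-s+\frac{1-\mu}{\mu}\,(1-e^{-\mu s})\Big),\qquad I(\mu)=\int_0^\infty s\,e^{-\mu s}F(s)\,ds .$$

**Theorem 3.5.** *Fix positive numbers $b,\bar b$ with $\bar b\le2b$, and let*
$$\Theta=\frac{2b^2}{I(\bar b/2b)} .$$
*Fix a positive $C\ne\Theta$. There is an $\epsilon>0$ such that the following holds for every table with these values of $b$ and $\bar b$, with $w\bar w=C$, and with $\bar w/w<\epsilon$. At high mortality, black takes over if $C<\Theta$, and white takes over if $C>\Theta$.*

*Proof.* Choose the unit of length so that the rate $b$ is 1. Then $\mu\le1$ is fixed, and $1/w=\kappa\lambda$, where $\kappa$ is the fixed number $2b^2/C$ in the original units. The condition $C<\Theta$ becomes $\kappa>I$, where $I=I(\mu)$. The condition $\bar w/w\to0$ becomes $\lambda\to0$. For small $\lambda$ the model is cohesive. All implied constants below depend only on $\mu$ and $\kappa$.

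*Step 1: a better lower move.* Let $M=\lambda^{-1/4}$. Call a generation *special* if $D\le M$, the gray interval contains exactly one white point, and some black point lies to the right of that point.

In a special generation, keep $y'$ as in the lower move, but let $z'$ be the first white point to the right of $z$. The lone white point has black neighbors on both sides, so it creates no white interval. Thus the true successor is still at least the front $(y',z')$.

From now on the lower chain uses this modified move. We show that it has the same drift as the upper chain, to first order in $\lambda$.

*Step 2: the motion of $z$.* Define three independent variables:

- $V$ is the distance from $z$ to the next white point on its right, so that $\mathbf EV=\kappa\lambda$.
- $Y$ is the distance from $z$ back to the rightmost black point.
- $n$ is the number of white points in the gray interval, which is Poisson with mean $\lambda D$.

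For both chains, $-D\le z'-z\le V$. If $n=0$, both give $z'=z+V$ and $D'=Y+V$.

Suppose $n=1$, with the white point at distance $s$ from $z$. For the lower chain, suppose also that $D\le M$. Then $z'=z-s$ if $Y>s$, which has probability $e^{-\mu s}$. Otherwise $z'=z+V$.

The case $n\ge2$ has probability at most $\lambda^2D^2$. So, writing $\phi(D)=\int_0^Ds\,e^{-\mu s}\,ds$, we have
$$\mathbf E(z'-z)=\kappa\lambda-\lambda\phi(D)+O\big(\lambda^{5/4}(1+D^3)\big). \tag{3.4}$$

This also holds for the lower chain when $D>M$. In that case both $\mathbf E(V-(z'-z))$ and $\lambda\phi(D)$ are $O(\lambda D^2)$, and $\lambda D^2\le\lambda^{5/4}D^3$.

*Step 3: the width stays moderate.* Under the upper move, and under the unmodified lower move, $D'$ is stochastically at most $V$ plus an exponential variable of rate $\mu$.

A special generation has probability at most $\lambda M$. In it, $D'\le M+V+V'$, where $V'$ is the distance from $y$ to the next black point on its left. Both $V$ and $V'$ are independent of whether the generation is special. Since $\lambda M^4=1$, we have for both chains, uniformly in $D$,
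$$\mathbf E\,(D')^3=O(1). \tag{3.5}$$

*Step 4: the law of the width.* Let $Q$ be the Markov kernel that takes $D$ to $Y$. It can be written as
$$Y=\min\big(Z/\mu,\ Z+(1-\mu)D\big),$$
where $Z$ is a standard exponential variable.

If $D$ has tail $F$, then
$$\mathbf P(Y>s)=e^{-s}\,\mathbf Ee^{(1-\mu)\min(s,D)}=e^{-s}\Big(1+\int_0^s(1-\mu)e^{(1-\mu)v}F(v)\,dv\Big)=F(s).$$
The last equality holds because the integrand is the derivative of $e^vF(v)$. So this law is stationary for $Q$, and the mean of $\phi$ under it is $I$.

Drive two copies of the chain with the same variables $Z$. After one step they are within $Z/\mu$ of each other, and every step multiplies their distance by at most $1-\mu$. The function $\phi$ is bounded and Lipschitz. Therefore
$$\psi=\sum_{j\ge0}(Q^j\phi-I)$$
is bounded and Lipschitz, and it satisfies $\psi-Q\psi=\phi-I$.

For both chains, $D'=Y+V$ outside an event of probability at most $\lambda D$. Hence
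$$\mathbf E\,\psi(D')=Q\psi(D)+O\big(\lambda(1+D)\big). \tag{3.6}$$

*Step 5: conclusion.* By (3.4) and (3.6), the expected increase of $z-\lambda\psi(D)$ in one generation is
$$\lambda(\kappa-I)+O\big(\lambda^{5/4}(1+D^3)\big).$$
Summing over generations and using (3.5), we get for both chains
$$\mathbf Ez_t=t\,\big[\lambda(\kappa-I)+O(\lambda^{5/4})\big]+O(1),\qquad \mathbf Ey_t=\mathbf Ez_t+O(1).$$
For small $\lambda$, the lower chain shows that black advances if $\kappa>I$. The upper chain shows that white advances if $\kappa<I$. Theorem 2.5 completes the proof. ∎

**Corollary 3.6.** *In Theorem 3.3, the coefficient 2 of $\bar w$ cannot be replaced by any number less than $1/\sqrt2$.*

*Proof.* Take $\bar b=2b$. Since $I(1)=1/4$, we have
$$\sqrt\Theta=\sqrt8\,b=\sqrt{b\bar b}+\bar b/\sqrt2 .$$
Any pair $w,\bar w$ occurs for some table of large enough radius. So Theorem 3.5 gives cohesive tables in which $\sqrt{w\bar w}$ is as close to $\sqrt\Theta$ as we like, and yet black takes over. The two strategies cannot both take over. Now exchange the colors. ∎

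## 3.4 Examples

**The Stag Hunt.** Let a black cell hunt hare, and score $h$ whatever its neighbors do. Let a white cell hunt stag. It scores $w$ if all $2r$ of its neighbors are white, and a positive amount much smaller than $4^{-r}w$ otherwise. Then $\bar w$ is close to $4^{-r}w$.

Viability alone would put the critical value of $h$ at $w$. Mixed score alone would put it near $4^{-r}w$. Here $b=\bar b=h$, and the substitution $v=e^{-s/2}$ gives
$$I(\tfrac12)=4\int_0^1v^2\log(1/v)\,e^{1-v}\,dv=4e\sum_{n\ge0}\frac{(-1)^n}{n!\,(n+3)^2}=0.7036\ldots$$
Put $\gamma_*=\sqrt{I(1/2)/2}=0.5931\ldots$, and let $h=\gamma\sqrt{w\bar w}$ with $\gamma$ fixed. By Theorem 3.5, for all large $r$ and at high mortality, hare takes over if $\gamma>\gamma_*$ and stag takes over if $\gamma<\gamma_*$. The critical hare is thus worth about $0.593\cdot2^{-r}$ stags.

**The three guesses.** Take $r=5$. Let a *hunter* score 1025 when all ten neighbors share its color, and 1 otherwise. Its viability is 1025 and its mixed score is 2. The square root of their product is about $45.3$.

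First, let white be the hunter, and let black always score 50. The all-white ring has the highest possible viability, more than twenty times that of the all-black ring. White is also a strict symmetric Nash equilibrium. But $50>45.3+4$, so black takes over at high mortality.

Next, let black be the hunter, and let white always score 10 more than a black cell would in its place. White is strictly dominant, and $w=11$, $\bar w=12$. But $45.2>\sqrt{132}+24$, so black again takes over at high mortality.

All three guesses examined in [9] therefore fail in the long run, and one inequality accounts for each failure.

**No weighted average will do.** Describe a strategy by the pair (viability, mixed score). All the following pairs occur at radius 10. By Theorem 3.3, at high mortality $(10^4,1)$ takes over from $(100,10)$, while $(10^4,200)$ takes over from $(10^6,1)$.

Suppose the winner were the strategy with the larger value of $a\cdot(\text{viability})+(\text{mixed score})$. The first game would require $9900a>9$, and the second $9900a<1.99$. So no fixed weighting of the two numbers gives the winner.

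**The role of the coin.** Levine asks whether it would matter if a dead cell favored the nearer of its two parents. In the extreme case, where it always copies the nearer one, the corresponding Poisson model has no gray intervals. The boundary between a black half-line and a white one then moves by $(1/w-1/b)/2$ per generation on average, and only viability counts. The second factor of the product comes entirely from her coin tosses.

For fixed positive ratios $\bar b/b$ and $\bar w/w$, Theorem 3.3 leaves a window in which we have not determined the outcome. The window closes, in relative terms, in the limits treated by Corollary 3.4 and Theorem 3.5. We expect that it always contains just one critical value.

**Conjecture 3.7.** *For each pair of ratios $\bar b/b,\ \bar w/w\in(0,2]$ there is a number $C_*$ such that, at high mortality, black takes over if $b\bar b>C_*w\bar w$, and white takes over if $b\bar b<C_*w\bar w$.*

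# Bibliography

[1] Altrock, P. M., Traulsen, A., and Nowak, M. A., "Evolutionary Games on Cycles with Strong Selection," *Physical Review E*, **95** (2017), 022407.

[2] Carlsson, H., and van Damme, E., "Equilibrium Selection in Stag Hunt Games," in *Frontiers of Game Theory* (MIT Press, 1993).

[3] Cox, J. T., Durrett, R., and Perkins, E. A., *Voter Model Perturbations and Reaction Diffusion Equations*, Astérisque, **349** (2013).

[4] Ellison, G., "Learning, Local Interaction, and Coordination," *Econometrica*, **61** (1993), 1047–1071.

[5] Evilsizor, S., and Lanchier, N., "Evolutionary Games on the Lattice: Death-Birth Updating Process," arXiv:1506.07233.

[6] Foxall, E., and Lanchier, N., "Evolutionary Games on the Lattice: Death and Birth of the Fittest," arXiv:1605.04037.

[7] Harsanyi, J. C., and Selten, R., *A General Theory of Equilibrium Selection in Games* (MIT Press, 1988).

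[8] Kandori, M., Mailath, G. J., and Rob, R., "Learning, Mutation, and Long Run Equilibria in Games," *Econometrica*, **61** (1993), 29–56.

[9] Levine, L. E., *Cellular Games*, Ph.D. thesis, University of Illinois at Urbana-Champaign (1994), arXiv:adap-org/9404001.

[10] Liggett, T. M., *Interacting Particle Systems* (Springer, 1985).

[11] McAvoy, A., and Hauert, C., "Structure Coefficients and Strategy Selection in Multiplayer Games," *Journal of Mathematical Biology*, **72** (2016).

[12] Meyn, S. P., and Tweedie, R. L., *Markov Chains and Stochastic Stability* (Springer, 1993).

[13] Tarnita, C. E., Ohtsuki, H., Antal, T., Fu, F., and Nowak, M. A., "Strategy Selection in Structured Populations," *Journal of Theoretical Biology*, **259** (2009), 570–581.

[14] van Veelen, M., and Nowak, M. A., "Multi-Player Games on the Cycle," *Journal of Theoretical Biology*, **292** (2012), 116–128.
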